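# Basins of attraction in random Gaussian fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the size of the basins of attraction of local minima under gradient descent in a Gaussian field on $\mathbb R^d$, $d\ge2$. The field has stationary increments. Its spectral density is of order $|k|^{\gamma-d}$ at low frequency, with $-2<\gamma\le d$, and is $O(|k|^{-d-2\tau})$ at high frequency, with $\tau>2$. The basin volume has an exponential tail exactly when $\gamma\ge d-2$. Below this value the tail is a stretched exponential with exponent $(\gamma+2)/d$. When the high-frequency bound is two-sided, we find the exact order of the log-probability for every $\gamma$, both for the volume and for the range of a trajectory. The range has further transitions at $\gamma=-1$ and $\gamma=1$. The diameter obeys the same law as the range, except possibly for one logarithmic factor when $d\ge3$ and $\gamma<-1$.

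## 1. Introduction

Gaussian fields are a standard model of a disordered energy landscape, and a particle relaxing in such a landscape comes to rest at a local minimum. Klein and Agam [1] computed the short- and long-range pair correlations of minima and other critical points. They were motivated in part by cold atoms, which collect at the extrema of a random optical potential. Their examples include the power-law correlations $G(r)\sim r^{-\gamma}$, $\gamma>-2$, and the logarithmic correlations used to model glasses. The positions of the minima say where particles can end up. How many end up in each minimum, and how far they travel, is decided by the basins of attraction.

Much is now known rigorously about correlations and counts of critical points [2, 3, 4], and about the probability that a ball contains none [5]. Basins are harder to study, because they are not local and no Kac–Rice formula describes them. They appear in work on random topography [6] and, intersected with the basins of maxima, as Neumann domains [7].

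The closest tail estimates concern potentials built from a point process, whose basins all have the same volume. For random complex zeros, Nazarov, Sodin and Volberg [8] placed the tail of the diameter between $e^{-CR(\log R)^{3/2}}$ and $e^{-cR\sqrt{\log R}}$. Chatterjee, Peled, Peres and Romik [9] treated Poisson points. In one dimension our question is a persistence problem for the derivative of the field [10, 11]. We know of no earlier sharp tail estimates for the basins of a Gaussian field in dimension $d\ge2$.

Let $\phi$ be a centred Gaussian field on $\mathbb R^d$, $d\ge 2$, with

$$\mathbb E\,(\phi(x)-\phi(y))^2=2\int\big(1-\cos k\cdot(x-y)\big)S(k)\,dk ,$$

where $S$ is even. Fix $-2<\gamma\le d$ and $\tau>2$. We always assume

$$S(k)\asymp|k|^{\gamma-d}\quad(|k|\le1),\qquad S(k)\le C|k|^{-d-2\tau}\quad(|k|>1).\tag{A}$$

Here $\asymp$ means that the ratio lies between two positive constants. The exponent $\gamma$ is that of [1]. The value $\gamma=0$ corresponds to logarithmic correlations, and $\gamma=d$ to short-range ones. Some statements also need

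$$S(k)\ge c|k|^{-d-2\tau}\quad(|k|>1).\tag{B}$$

We show below that, almost surely, the solution of $\dot x=-\nabla\phi(x)$, $x(0)=0$, converges to a local minimum. Let $\mathcal B$ be the basin of this minimum, $\mathcal V$ its volume and $\mathcal D$ its diameter. The *range* of the trajectory is $\mathcal R=\sup_t|x(t)|$, so that $\mathcal R\le\mathcal D$.

**Theorem 1.** *Assume (A), and let $v\to\infty$. If $\gamma\ge d-2$, then*

$$-\log\mathbb P(\mathcal V>v)\asymp v .$$

*If $\gamma<d-2$, then*

$$c\,v^{(\gamma+2)/d}\le-\log\mathbb P(\mathcal V>v)\le C\,v^{(\gamma+2)/d}\log v,$$

*and if (B) also holds, the right-hand side is the exact order.*

**Theorem 2.** *Assume (A) and (B), and let $R\to\infty$. Then*

$$-\log\mathbb P(\mathcal R>R)\asymp\Psi(R):=\begin{cases}R^{\gamma+2}\log R,&-2<\gamma<-1,\\ R^{(2\tau+\gamma)/(2\tau-1)},&-1\le\gamma<1,\\ R^{(2\tau+1)/(2\tau-1)}(\log R)^{-1/(2\tau-1)},&\gamma=1,\\ R^{(2\tau+1)/(2\tau-1)},&1<\gamma\le d.\end{cases}$$

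*The same holds for $\mathcal D$ if $d=2$ or $\gamma\ge-1$. In the remaining case,*

$$cR^{\gamma+2}\le-\log\mathbb P(\mathcal D>R)\le CR^{\gamma+2}\log R.$$

Three landscapes attain these orders: a steep funnel, an almost level canal, and a branching network of canals. The funnel is a tilt of size $\sqrt{\log R}$, as in entropic repulsion [12].

For the upper bounds on probabilities we borrow from [8, 9] the observation that a long trajectory either loses much height or crosses many flat places. We also use a binary coarse-graining of paths of the kind found in [13]. The main additional ingredients are a flatness estimate that is uniform over small scales, a trapping estimate for tilted landscapes, and the canal network.

Section 2 derives the theorems from five lemmas. Section 3 applies them in two and three dimensions, and Section 4 discusses the results. The lemmas are proved in Appendix A, and the network is built in Appendix B.

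## 2. Asymptotics of the basin size

### 2.1 General formalism

Put $\alpha=\gamma+2$ and $\alpha'=\min(\alpha,1)$. Constants $c,C$ may depend on $d$ and $S$. Since $\tau>2$, the field is $C^2$, and its critical points are almost surely nondegenerate [16, §11.3].

Functions are taken modulo constants. Up to normalization, the Cameron–Martin norm is $\|h\|^2=\int|\hat h|^2/S$. We use two Gaussian facts.

**(G1)** (Concentration [14].) If $\mathbb P(\phi\in E)\ge\frac12$, then outside an event of probability $e^{-t^2/2}$ we can write $\phi=\phi_0+h$ with $\phi_0\in E$ and $\|h\|\le t$. If a continuous seminorm satisfies $q(h)\le\sigma\|h\|$, then $\mathbb P(q(\phi)>\mathbb Eq(\phi)+t)\le e^{-t^2/2\sigma^2}$.

**(G2)** (Cameron–Martin formula and Gaussian correlation inequality [14, 15].) For closed symmetric convex sets $E_i$,

$$\mathbb P\Big(\phi-h\in\bigcap E_i\Big)\ge e^{-\|h\|^2/2}\prod\mathbb P(\phi\in E_i).$$

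For a site $z\in\mathbb Z^d$, let $Q_z$ be the unit cube centred at $z$, and let $B_z=B(z,d+3)$. The Plancherel–Pólya and Sobolev inequalities give

$$\sum_Q\sup_Q|u|^p\le Cr^{-d}\|u\|_p^p\qquad\text{if }\hat u\text{ is supported in }|k|\le 1/r,\tag{1}$$

$$\sum_z\|h\|^2_{C^2(B_z)}\le C\int|\hat h|^2|k|^{d+2\tau}\le C\|h\|^2\qquad\text{if }\hat h\text{ is supported in }|k|\ge1.\tag{2}$$

In (1), $p\ge2$, and $Q$ runs over a grid of cubes of side $r$, or over fixed dilates of them.

An *arc* is a piece of a trajectory, traversed in either direction. Its *drop* is $\int|\nabla\phi|\,ds$, which equals the difference in height between its ends. Define

$$u_z(\phi)=\int_d^{d+1}\min_{|x-z|=r}|\nabla\phi(x)|\,dr,\qquad H_z(\phi)=\sup_{B_z}\|\nabla^2\phi\| .$$

An arc that crosses the shell $d\le|x-z|\le d+1$ drops by at least $u_z$ there. Call a set of sites *separated* if its points are at least $K_0$ apart. The constant $K_0=K_0(d,\tau)\ge4d+12$ is fixed in the proof of the first lemma.

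**Lemma 1 (flat sites).** *Suppose only that $c_1\mathbf 1_{|k|\le1}\le S(k)\le C_1|k|^{-d-2\tau}$. For each $\lambda$ there is $\eta>0$, depending only on $\lambda,d,\tau,c_1,C_1$, such that for every finite separated set $A$ and every $\omega\in\mathbb R^d$,*

$$\mathbb P\big(u_z(\phi+\omega\cdot x)<\eta\text{ for at least }|A|/10\text{ sites }z\in A\big)\le e^{-\lambda|A|}.$$

The hypothesis follows from (A). Under (A) and (B) it holds uniformly for the rescaled fields $\phi_\delta(x)=\delta^{-\tau}\phi(\delta x)$, $0<\delta\le1$, whose spectral densities are $\delta^{-d-2\tau}S(k/\delta)$.

**Lemma 2 (skeletons).** *For large $T$ there are an integer $n\asymp T$ and a family $\mathcal S(z,T)$ of at most $C^n$ separated $n$-point sets in $B(z,2T)$ with the following properties. Each set has at most $Cr^2$ points in any cube of side $r\ge1$. Every path from $Q_z$ to $\partial B(z,T)$ passes within distance $d$ of every point of one of the sets.*

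We call such a set a *skeleton* of the path. An arc with skeleton $A$ has drop at least $\sum_{y\in A}u_y$.

Given $\eta$ and $M$, say that a function is *$(T,a)$-regular at $z$* if two conditions hold:

- its oscillation on $B(z,T)$ is at most $aT$;
- every $A\in\mathcal S(z,T)$ has at least $4n/5$ sites $y$ with $u_y\ge\eta$ and $H_y\le M$.

Fix $a_0\in(0,1)$ such that $4\eta n/5>a_0T$ for all large $T$.

**Lemma 3 (regularity).** *Under (A), one can fix $\eta\le1$ and $M$ so that the following holds for large $T$ and $a_0\le a\le T$. With probability at least $1-e^{-ca^2T^{\alpha'}}-e^{-cT}$, the function $\phi+h$ is $(T,a)$-regular at $z$ for every $h$ satisfying*

$$|\nabla h|\le a/4,\qquad\|\nabla^2h\|\le\eta/(3T)\qquad\text{on }B(z,3T).\tag{3}$$

Let $\mathcal E(z,T)$ be the event that some arc joins $Q_z$ to $\partial B(z,T)$. Regularity with $a=a_0$ excludes this event, so

$$\mathbb P(\mathcal E(z,T))\le e^{-cT^{\alpha'}}.$$

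Hence, almost surely, all trajectories are bounded in both time directions and converge to critical points. The stable manifolds of critical points other than minima have measure zero. Since $\nabla\phi$ is stationary, the trajectory of the origin almost surely converges to a minimum $m$.

If $\mathcal D>R$, then either $|m|\ge R/4$, or some trajectory runs from outside $B(0,R/2)$ into $B(0,R/4)$. Therefore

$$\mathbb P(\mathcal D>R)\le CR^d\,\mathbb P(\mathcal E(0,R/5))\le e^{-cR^{\alpha'}}.\tag{4}$$

The logarithms in the theorems come from the next lemma. It says that a moderate tilt does not carry a given trajectory very far.

**Lemma 4 (trapping).** *Assume (A) and (B). One can write $\phi=f+\psi$, where $\psi$ is a sum of compactly supported bumps with independent coefficients, independent of $f$, so that the following holds. For $a\ge1$, large $T$ and $x\in Q_z$, there is an event $\mathcal L_x$, determined by $f$ and the coefficients of the bumps in $B(z,3T)$, with*

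$$\mathbb P(\mathcal L_x\mid f)\le C\exp\big(-cTe^{-Ca^2}\big).$$

*This event occurs whenever $\phi$ is $(T,a)$-regular at $z$ and the trajectory from $x$ leaves $B(z,T)$.*

**Lemma 5 (level segments).** *Under (A), for a unit segment $I$ and $0<\varepsilon\le1$,*

$$\mathbb P\Big(\sup_I|\nabla\phi|\le\varepsilon\Big)\ge\exp\big(-C\varepsilon^{-1/(\tau-1)}\big).$$

For the constructions, fix a smooth nonincreasing $\chi\ge0$ with $\chi(r)=1-r^2/100$ for $0\le r\le8$ and $\chi(r)=0$ for $r\ge9$. Fix also a real Schwartz function $\varrho$ whose Fourier transform is supported in the unit ball and equals $1$ near $0$.

### 2.2 Volume asymptotics

**Lower bounds on the probability.** Appendix B proves that $\mathbb P(\mathcal V>v)\ge e^{-Cv}$ for every $\gamma$. For the other lower bound we use a funnel.

Let $h_0$ be $\sqrt{W^2+|x|^2}$ multiplied by a smooth cutoff at scale $R$ that equals $1$ on $B(0,R)$. Here $W$ is a large constant. Put

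$$h=a\,\varrho*h_0,\qquad a=K\sqrt{\log R}.$$

The function $h_0$ is a sum of terms $rf_r(x/r)$ over dyadic $r$ with $W\le r\le CR$, where the $f_r$ are bounded in $C_c^\infty$. After convolution with $\varrho$, such a term has Cameron–Martin norm at most $Cr^{\alpha/2}$. Thus $\|h\|^2\le Ca^2R^\alpha$.

Convolution changes $\nabla h_0$ by $O(W^{-2})$ and $\nabla^2h_0$ by $O(W^{-3})$. So the radial derivative of $h$ is at least $a/2$ for $W\le|x|\le R$, and $\nabla^2h\ge a/(4W)$ on $B(0,W)$.

Require that $|\nabla(\phi-h)|\le C\sqrt{\log R}$ on $B(0,R)$ and $\|\nabla^2(\phi-h)\|\le C$ on $B(0,W)$. For suitable $C$, the corresponding centred event has probability at least $\frac12$. For large $K$ and $R$, these requirements make $B(0,R)$ forward invariant, with exactly one critical point. By (G2),

$$\mathbb P\big(\text{all of }B(0,R)\text{ flows to one minimum in }B(0,W)\big)\ge e^{-CR^\alpha\log R}.\tag{5}$$

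Taking $R\asymp v^{1/d}$ gives the required bound.

**Upper bound for $\gamma\ge d-2$.** Now $|k|^2S(k)$ is bounded, so (1) and (2) give

$$\sum_z\sup_{Q_z}|\nabla h|^2\le C\|h\|^2.\tag{6}$$

Let $T$ be a large constant, and suppose that $\mathcal V>v$. The connected set $\mathcal B$ meets every box in some connected cluster of $\lfloor v/T^d\rfloor$ boxes of side $T$ containing the origin.

From this cluster select $N\ge cv/T^d$ sites $z_i$ such that each $Q_{z_i}$ meets $\mathcal B$, the sites are mutually $5T$ apart, and each is farther than $T$ from $m$. Then all the events $\mathcal E(z_i,T)$ occur. The number of clusters is exponential in their size, so there are at most $(CT^d)^N$ possible selections.

Fix a selection. Any union of skeletons, one for each $z_i$, is separated, and there are at most $C^{nN}$ such unions. Apply Lemma 1 with $\lambda$ large. Outside an event of probability $e^{-nN}$, the simultaneous occurrence of the $\mathcal E(z_i,T)$ forces

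$$q(\phi):=\Big(\sum_i\big(\operatorname{osc}_{B(z_i,T)}\phi\big)^2\Big)^{1/2}\ge cT\sqrt N .$$

By (9) in Appendix A, with $\alpha'=1$, we have $\mathbb Eq(\phi)\le C\sqrt{TN}$. Integrating $\nabla h$ along segments and using Cauchy–Schwarz and (6) gives $q(h)\le C\sqrt T\|h\|$.

By (G1), the selection therefore has probability at most $e^{-cTN}$, with $c$ independent of $T$. For large $T$ this outweighs the number of selections, and $\mathbb P(\mathcal V>v)\le e^{-cv}$.

**Upper bound for $\gamma<d-2$.** Now $\alpha<d$. Put

$$L=v^{2/\alpha'},\qquad T=v^\theta,\qquad t=c_2\,a\,v^{\alpha/2d},$$

with $\theta$ and $c_2$ small. Under (A) alone take $a=a_0$. Under (A) and (B) take $a=\varepsilon\sqrt{\log v}$, with $\varepsilon$ small. By (4) we may assume $\mathcal B\subset B(0,L)$, at the cost of an event of probability $e^{-v}$.

With probability at least $\frac12$, the conclusion of Lemma 3 holds at all sites of $B(0,2L)$. So by (G1), outside an event of probability $e^{-t^2/2}$, there is an $h$ with $\|h\|\le t$ such that $\phi$ is regular at each of these sites where (3) holds. We count the sites where (3) fails, splitting $h=h_<+h_>$ at frequency $T^{-2}$.

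By (1) and (2),

$$\sum_z\sup_{Q_z}\big(|\nabla h_>|^2+\|\nabla^2h_>\|^2\big)\le CT^{2d}t^2 .$$

So $h_>$ exceeds half of either bound in (3) for at most $CT^{3d+2}t^2$ sites. This is $o(v)$ when $\theta$ is small.

With $p=2d/\alpha$, the Sobolev and Bernstein inequalities give

$$\|\nabla h_<\|_p\le C\Big(\int|\hat h_<|^2|k|^{d-\gamma}\Big)^{1/2}\le Ct,\qquad\|\nabla^2h_<\|_p\le CT^{-2}t .$$

By (1) with $r=T^2$, the corresponding count for $h_<$ is at most

$$C(t/a)^p+C(t/T)^p=Cc_2^pv+o(v).$$

Thus $\phi$ is irregular at no more than $v/2$ sites of $B(0,2L)$.

The points of $\mathcal B\cap Q_z$ whose trajectories stay in $B(z,T)$ lie within distance $3T$ of $m$. Summed over all $z$, they have volume at most $CT^d=o(v)$. If $a=a_0$, every point of a regular cube has such a trajectory, so $\mathcal V<v$. This proves the bound $e^{-cv^{\alpha/d}}$ under (A).

Under (B), choose $\varepsilon$ so that $e^{-Ca^2}\ge T^{-1/2}$ in Lemma 4. Call $z$ *leaky* if the set of $x\in Q_z$ for which $\mathcal L_x$ occurs has volume greater than $L^{-d}$. In regular cubes that are not leaky, the points whose trajectories leave $B(z,T)$ have total volume $O(1)$. Hence $\mathcal V>v$ requires at least $v/4$ leaky sites. Among them are $N\ge cv/T^d$ sites that are mutually more than $6T$ apart.

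Given $f$, sites this far apart are leaky independently, each with probability at most $CL^de^{-c\sqrt T}$. A union bound gives probability at most

$$\big(CL^{2d}e^{-c\sqrt T}\big)^N\le e^{-N}.$$

For small $\theta$ this is negligible beside $e^{-t^2/2}=e^{-cv^{\alpha/d}\log v}$. Theorem 1 is proved. ∎

### 2.3 Range and diameter asymptotics

We now assume (A) and (B). Since $\mathcal R\le\mathcal D$, lower bounds on probabilities are needed only for $\mathcal R$.

**The case $\gamma<-1$.** Here $\alpha<1$. A funnel (5) of radius $3R$, centred at distance $2R$ from the origin, gives the lower bound.

For the upper bound, apply Lemmas 3 and 4 with $T=R$ and $a=\varepsilon\sqrt{\log R}$:

$$\mathbb P(\mathcal R>R)\le e^{-c\varepsilon^2R^\alpha\log R}+e^{-cR}+C\exp\big(-cR^{1-C\varepsilon^2}\big).$$

The first term dominates when $\varepsilon$ is small. The general bound for $\mathcal D$ is (4). Appendix A.6 sharpens it when $d=2$.

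**The case $\gamma\ge-1$.** Define

$$\kappa=\begin{cases}R^\gamma,&\gamma<1,\\R/\log R,&\gamma=1,\\R,&\gamma>1,\end{cases}\qquad\delta=(R\kappa)^{-1/(2\tau-1)},\qquad\Delta=R\delta^{\tau-1}.$$

Then $\delta\le1$, and

$$\Psi(R)=R/\delta=\Delta^2\kappa .$$

We will see that $R/\delta$ is the cost of keeping the slope below $\Delta/R$ over a distance $R$, while $\Delta^2\kappa$ is the cost of a steady descent through a height $\Delta$.

*Lower bound.* Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$, and put

$$w(y)=\frac1Z\int_{1/R\le|q|\le1}|q|^{\gamma-d}\cos(q\cdot y)\,dq .$$

The constant $Z\asymp R/\kappa$ is chosen so that $w(0)=1$. For $|y|\le1$ we have $w\ge\frac12$ and $y\cdot\nabla w\le0$.

Take a nonnegative $F\in C_c^\infty(\mathbb R)$ with $F(s)=2+s$ on $[0,2]$, and set

$$h(t,y)=-F(t/R)\big(\Delta\,w(y)+\chi(|y|)\big).$$

For $1/R\le|q|\le1$, conditions (A) and (B) give $1/S(k_1,q)\le C|q|^{d-\gamma}(1+R|k_1|)^{d+2\tau}$. Therefore

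$$\|h\|^2\le C\Delta^2R/Z+CR\le C\Psi(R).$$

Let $\varepsilon=\Delta/R\le1$. Require that $|\nabla(\phi-h)|\le\varepsilon/100$ on the segment $[0,2R]\times\{0\}$, and that $\|\nabla^2(\phi-h)\|\le1/100$ within distance $1$ of it. By (G2) and Lemma 5, this has probability at least $e^{-C\Psi(R)}$.

In the tube $0\le t\le2R$, $|y|\le\varepsilon$, we then have $|\nabla(\phi-h)|\le\varepsilon/50$. The force $-\nabla h$ has forward component at least $\varepsilon/2$ in the tube, and inward component at least $\varepsilon/25$ on its wall. So the trajectory of the origin runs the whole length of the tube.

*Upper bound.* For $\gamma=-1$ this is (4). Let $\gamma>-1$, so that $\Psi(R)\ge R^{1+c}$. By the first inequality in (4), it suffices to bound $\mathbb P(\mathcal E(0,4R))$ for integer $R$.

On an arc realizing this event, let $x_j$ be the first point with $|x_j|=j$. Apply Lemmas 1 and 2 to $\phi_\delta$, with $T=R/(2\delta)$, at all sites of $B(0,5R/\delta)$. Outside an event of probability $e^{-cR/\delta}$, the piece of the arc from $x_{2R}$ to $x_{3R}$ has drop at least $c\delta^\tau R/\delta=c\Delta$. Since $\phi$ is monotone along the arc,

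$$\Big|\int\phi\,d\mu\Big|\ge c\Delta,\qquad\mu=\frac1R\sum_{j=R+1}^{2R}\big(\delta_{x_j}-\delta_{x_{j+2R}}\big).\tag{7}$$

We bound the left side over all choices of points with $|x_j|=j$.

A cube of side $r\ge1$ has $|\mu|$-mass at most $Cr/R$. By Plancherel's identity, the integral of $|\hat\mu|^2$ over any ball of radius $1/r$ is therefore at most $Cr^{1-d}/R$. Also $|\hat\mu(k)|\le CR|k|$. Sum over $|k|\le1/R$, over dyadic shells up to $|k|=1$, and over unit balls beyond. This gives

$$\operatorname{Var}\int\phi\,d\mu\le CR^{-\gamma}+\frac CR\sum_{1\le2^j\le R}2^{j(1-\gamma)}+\frac CR\le\frac C\kappa .$$

A net of mesh $1/R$ for the points $x_j$ has $e^{CR\log R}$ elements. Passing to the net changes the integral by at most $(2/R)\sup_{B(0,4R)}|\nabla\phi|$. So the expected supremum of $|\int\phi\,d\mu|$ is at most

$$C\sqrt{R\log R/\kappa}+1=o(\Delta).$$

By (G1), the probability that (7) holds for some choice of points is at most $e^{-c\Delta^2\kappa}$. Theorem 2 is proved. ∎

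## 3. Application in two and three dimensions

The spectral density

$$S(k)=|k|^{\gamma-d}(1+|k|^2)^{-\tau-\gamma/2}$$

satisfies (A) and (B). For $\gamma=d$ it gives the Matérn field. The orders of $-\log\mathbb P$ are as follows.

| Landscape | $\mathcal V>v$, $d=2$ | $\mathcal V>v$, $d=3$ | $\mathcal R>R$ |
|---|---|---|---|
| $\gamma=-3/2$ | $v^{1/4}\log v$ | $v^{1/6}\log v$ | $R^{1/2}\log R$ |
| Brownian at large scales, $\gamma=-1$ | $v^{1/2}\log v$ | $v^{1/3}\log v$ | $R$ |
| Logarithmic, $\gamma=0$ | $v$ | $v^{2/3}\log v$ | $R^{2\tau/(2\tau-1)}$ |
| Short range, $\gamma=d$ | $v$ | $v$ | $R^{(2\tau+1)/(2\tau-1)}$ |

Condition (A) alone also covers analytic and band-limited fields. The Bargmann–Fock field, with $G(r)=e^{-r^2/2}$, and the field with flat spectrum on a ball both have $\gamma=d$. Their basin volumes therefore have exponential tails in every dimension $d\ge2$.

The generalized covariance $G(r)=-\log(1+r^2)$ has $\gamma=0$. Its volume tail is exponential in the plane and is $\exp(-v^{2/3+o(1)})$ in three dimensions.

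Suppose that noninteracting particles start with uniform density. The mass collected by a minimum is then proportional to the volume of its basin. By mass transport, the density of minima whose basins have volume greater than $v$ equals $\mathbb E[\mathcal V^{-1};\mathcal V>v]$. This lies between $v^{-2}\mathbb P(v<\mathcal V\le v^2)$ and $\mathbb P(\mathcal V>v)$, so it obeys Theorem 1 as well.

## 4. Discussion

The volume transition occurs where the spectrum $|k|^2S(k)$ of the force becomes unbounded. For $\gamma<d-2$, a single funnel is cheaper than any cost proportional to the volume. For $\gamma\ge d-2$ the canal network attains the optimal order. The value $\gamma=d-2$ is also one at which the leading long-range term $\nabla^4G$ in the correlation of minima found in [1] vanishes.

The range behaves differently. For $\gamma\le-1$ its order depends only on the low-frequency exponent. For $\gamma>-1$ a long descent is cheapest when it is nearly level, so the smoothness $\tau$ enters the exponent.

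Several questions remain open. We have not found the leading constants, or decided whether the logarithm is present for the diameter when $d\ge3$ and $\gamma<-1$. Lemma 4 uses compactly supported perturbations, so it does not apply to analytic fields. Monochromatic random waves have no spectral density and lie outside (A).

## Appendix A. Details of the derivation in Section 2

### A.1 Proof of Lemma 1

Fix an integer $s\ge\tau+d/2$. Let $P_z$ be the orthogonal projection in $L^2(B(z,1))$ onto polynomials of degree at most $s$. Put

$$N_z(h)=\sup_{B_z}\big(|\nabla(h-P_zh)|+\|\nabla^2(h-P_zh)\|\big).$$

Splitting $h=h_<+h_>$ at $|k|=1$ gives

$$N_z(h)\le C\sup_{B_z}|\nabla^{s+1}h_<|+C\|h_>\|_{C^2(B_z)} .$$

The upper bound on $S$ implies $\mathbb EN_z(\phi)^2\le C$. With (1) and (2), it also implies $\sum_zN_z(h)^2\le C\|h\|^2$.

Let $n=|A|$. By (G1), for large $M_0$ we have $\sum_{z\in A}N_z(\phi)^2\le M_0^2n$ outside an event of probability $\frac12e^{-\lambda n}$. In that case at most $n/49$ sites have $N_z>7M_0$. It therefore suffices to prove, for every $A'\subset A$, that

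$$\mathbb P\big(N_z(\phi)\le7M_0\text{ and }u_z(\phi+\omega\cdot x)<\eta\text{ for all }z\in A'\big)\le(C\eta)^{|A'|},\tag{8}$$

where $C$ may depend on $M_0$. Indeed, we can then sum over the at most $2^n$ subsets with $|A'|\ge n/20$, and take $\eta$ small.

*A density bound.* Take points $x_z$ with $d\le|x_z-z|\le d+1$. For each $z\in A'$ consider two kinds of functionals of $\phi$: the components of $\nabla\phi(x_z)$, and the integrals over $B(z,1)$ against a fixed basis, translated to $z$, of the mean-zero polynomials of degree at most $s$.

Their covariance matrix dominates $c_1$ times the Gram matrix of their Fourier transforms, taken with a fixed smooth weight supported in the unit ball.

For one site, the functionals are linearly independent distributions with compact support. Their Fourier transforms are entire, so they remain independent on any ball. By compactness in $x_z$, the diagonal blocks of the Gram matrix are uniformly positive. The other blocks are $O(|z-z'|^{-d-1})$.

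For large $K_0$, the covariance matrix is therefore bounded below by a positive multiple of the identity, and so are its Schur complements. Hence, given the polynomials $\nabla P_z\phi$, the vector $(\nabla\phi(x_z))_{z\in A'}$ has density at most $C^{|A'|}$.

*A covering argument.* Condition on these polynomials, and fix radii $r_z\in[d,d+1]$. The set

$$\big\{(x,\nabla P_z\phi(x)+\omega):\ |x-z|=r_z,\ |\nabla P_z\phi(x)+\omega|\le7M_0+2\big\}$$

is semialgebraic, of bounded diameter and of dimension at most $d-1$. It is described by boundedly many polynomials of bounded degree. Such a set contains an $\eta$-net of at most $C\eta^{1-d}$ points, with $C$ independent of the coefficients [17, Ch. 5].

Suppose that $N_z\le7M_0$ and that $|\nabla\phi+\omega|\le2\eta$ somewhere on the sphere of radius $r_z$. Then $|\nabla\phi(x_z)+\omega|\le C\eta$ for the first coordinate $x_z$ of some net point. By the density bound, the probability that this happens for all $z\in A'$ is at most $(C\eta^{1-d}\eta^d)^{|A'|}$.

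Finally, $u_z<\eta$ implies that the minimum over the sphere is at most $2\eta$ for at least half of the radii. Integrating over the $r_z$ gives (8). ∎

### A.2 Proof of Lemma 2

Measure diameters in the maximum norm. Put

$$D_0=1,\qquad D_{k+1}=2D_k+(K_0+d)2^{k/2},$$

so that $D_k\asymp2^k$. A path of diameter $D_{k+1}$ spans a coordinate slab of that width. It crosses the two outer sub-slabs of width $D_k$. So it contains two subpaths of diameter exactly $D_k$, at distance at least $(K_0+d)2^{k/2}$ from each other.

Let $J$ be maximal with $D_J\le T/(2\sqrt d)$. Start from the initial piece of diameter $D_J$, and iterate the splitting down to level $0$. Take the sites nearest to the initial points of the $n=2^J$ final subpaths. Let $\mathcal S(z,T)$ consist of all sets obtained in this way.

To count them, record for each subpath of level $k$ the dyadic cube of side $2^k$ that contains its initial point. Given the record of its parent, there are boundedly many possibilities. There are fewer than $2n$ subpaths, so $|\mathcal S(z,T)|\le C^n$.

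Two sites whose last common ancestor has level $k+1$ are at least $K_02^{k/2}$ apart. So each set is separated. Moreover, its points in a cube of side $r$ share an ancestor of level at most $2\log_2r+C$, so they number at most $Cr^2$. ∎

### A.3 Proof of Lemma 3

Condition (A) gives $\mathbb E(\phi(x)-\phi(y))^2\le C|x-y|^{2-\alpha'}$. By Dudley's entropy bound and (G1),

$$\mathbb E\big(\operatorname{osc}_{B(z,T)}\phi\big)^2\le CT^{2-\alpha'},\qquad\mathbb P\big(\operatorname{osc}_{B(z,T)}\phi>aT/2\big)\le e^{-ca^2T^{\alpha'}}.\tag{9}$$

A function satisfying (3) adds at most $aT/2$ to the oscillation.

Next let $A\in\mathcal S(z,T)$. For $g$ in the Cameron–Martin space, let $g_j$ be its part with frequencies $2^{-j-1}<|k|\le2^{-j}$, where $j\ge0$. Then $\|\nabla^2g_j\|_2^2\le C2^{-j(4+\gamma-d)}\|g\|^2$. A cube of side $2^j$ contains at most $C4^j$ points of $A$, so (1) gives

$$\sum_{y\in A}H_y(g_j)^2\le C2^{-j\alpha}\|g\|^2 .$$

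Summing the square roots over $j$ and using (2), we obtain $\sum_{y\in A}H_y(g)^2\le C\|g\|^2$.

Apply (G1) and a union bound over $A$. For large $M$, with probability at least $1-e^{-n}$, every $A$ has at most $n/10$ sites with $H_y(\phi)>M-1$.

Finally apply Lemma 1 with $\lambda$ large, and call its threshold $3\eta$. Take a union bound over $A$, and over $\omega$ in an $\eta$-net of $B(0,a/4)$. The net has only $O(T^d)$ points, so the total failure probability is at most $e^{-n}$.

If $h$ satisfies (3), then $\nabla h$ stays within $2\eta$ of one net point throughout $B(z,3T)$. Hence every $A$ has at most $n/10$ sites with $u_y(\phi+h)<\eta$. It also has at most $n/10$ sites with $H_y(\phi+h)>M$. ∎

### A.4 Proof of Lemma 4

*The bumps.* Let $g$ be smooth, radial and supported in the closed unit ball. Take it nonincreasing in the radius, with nonzero derivative at radius $\frac12$. Put $r=10^{-4}\eta/(M+1)$ and $g_i(x)=g((x-z_i)/r)$, where $z_i$ runs over the lattice $\frac r{100d}\mathbb Z^d$.

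By (A) and (B), a Sobolev norm dominates the Cameron–Martin norm. So $\|\sum c_ig_i\|^2\le C\sum c_i^2$. Let $\xi_i$ be independent standard normal variables. For small $\beta$, the covariance of

$$\psi=\beta\sum\xi_ig_i$$

is then dominated by that of $\phi$. This gives the decomposition $\phi=f+\psi$.

Call a site $y$ *noisy* if $|\xi_i|>M_1$ for some bump meeting $B_y$. Separated sites are noisy independently. Choose $M_1$ so large that, with probability at least $1-e^{-n}$, every $A\in\mathcal S(z,T)$ has at most $n/10$ noisy sites.

Then choose $\beta$ so small that every partial sum of $\psi$ with coefficients bounded by $M_1$ has gradient and Hessian at most $\eta/1000$.

*Exploration.* Condition on $f$ and follow the trajectory. Reveal $\xi_i$ when the trajectory first touches the closed ball $\bar B(z_i,r)$. Changing unrevealed coefficients does not change the field near the path so far. Hence at every stopping time the unrevealed coefficients are independent standard normal variables.

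Say that a *chance* occurs at the current point $x_0$ if it is at distance at least $1$ from all earlier chances and the following hold, for a large constant $C_2$:

1. $\eta/2\le|\nabla f(x_0)|\le C_2a$;
2. $\|\nabla^2f\|\le M+1$ on the open ball $B(x_0,1)$;
3. every revealed bump meeting that ball has $|\xi_i|\le M_1$.

We claim that after each chance, the trajectory stays in $B(x_0,5r)$ forever with conditional probability at least $p=e^{-Ca^2}$.

Write $-\nabla f(x_0)=\nu e$ with $\nu>0$ and $|e|=1$. Let $\tilde f$ be $f$ plus the revealed bumps. On $B(x_0,5r)$, the force $-\nabla\tilde f$ is within $\nu/100$ of $\nu e$. Choose a centre $z_*$ within $r/100$ of $x_0+3re$. Then $\tilde f<\tilde f(x_0)$ on $\bar B(z_*,r)$. Along the past trajectory, however, $\tilde f=\phi\ge\tilde f(x_0)$. So the coefficient $\xi_*$ is still unrevealed.

With conditional probability at least $e^{-Ca^2}$, we have $\xi_*\le-C_3a$, while all other unrevealed bumps meeting $B(x_0,1)$ have $|\xi_i|\le M_1$. On this event the force in $B(x_0,5r)$ is the sum of $\nu e$, an error of size at most $\nu/100$, and an attraction towards $z_*$.

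While $(x-z_*)\cdot e<0$, the velocity along $e$ is at least $0.99\nu$. Meanwhile the distance to the line $z_*+\mathbb Re$ grows at rate at most $\nu/100$. So the trajectory enters $B(z_*,r/2)$. For large $C_3$, the force on the boundary of that ball points inward. This proves the claim.

Consequently, $k$ chances occur with probability at most $(1-p)^{k-1}$.

*Counting chances.* Let $\mathcal L_x$ be the event that either some $A\in\mathcal S(z,T)$ has more than $n/10$ noisy sites, or at least $n/2$ chances occur before the trajectory leaves $B(z,T)$. It has the dependence and the probability bound stated in the lemma.

Suppose that $\phi$ is regular, the trajectory leaves $B(z,T)$, and its skeleton has at most $n/10$ noisy sites. At least $7n/10$ skeleton sites are not noisy and satisfy $u_y\ge\eta$ and $H_y\le M$. The total drop is at most $aT$. So at no fewer than $n/2$ of these sites, a crossing of the shell has drop at most $5aT/n\le Ca$.

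Such a crossing contains a point where $|\nabla\phi|\le Ca$ and a point where $|\nabla\phi|\ge\eta$. By continuity it contains a point where both hold. This point satisfies conditions 1–3, so it is a chance or lies within distance $1$ of an earlier one. Different sites thus give different chances, and $\mathcal L_x$ occurs. ∎

### A.5 Proof of Lemma 5

Let $X$ be one component of $\nabla\phi$ along $I$, and fix an integer $s>\tau$. On each dyadic subinterval, interpolate $X$ by a polynomial of degree $s$ at $s+1$ equally spaced nodes. The interpolants converge uniformly to $X$.

The difference between the interpolants of generations $j-1$ and $j$ is bounded by a constant times the largest interpolation error at the new nodes. There are at most $C2^j$ such errors. Each is a combination of values of $X$ on an interval of length $2^{1-j}$, with bounded coefficients, that annihilates polynomials of degree $s$. So its variance is at most

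$$C\int\min\big(1,(2^{-j}|k|)^{2s+2}\big)|k|^2S(k)\,dk\le C2^{-2j(\tau-1)} .$$

Treat the initial node values as generation $0$.

Choose $j_0\ge0$ with $2^{-j_0(\tau-1)}\asymp\varepsilon$. Require each variable of generation $j$ to have modulus at most $c\varepsilon2^{-|j-j_0|/2}$. For small $c$ this forces $\sup|X|\le\varepsilon/d$. By (G2), minus the logarithm of the probability of these requirements is at most

$$C\sum_{j\le j_0}2^j(1+j_0-j)+C\sum_{j>j_0}2^je^{-c2^{j-j_0}}\le C2^{j_0}.$$

Apply (G2) once more to combine the $d$ components. ∎

### A.6 The diameter in the plane

Let $d=2$ and $\gamma<-1$. By (4), the event $\mathcal D>R^2$ is negligible, so suppose that $R<\mathcal D\le R^2$.

A *guided path* leaves a saddle along one of its four separatrices and keeps descending, or keeps ascending. At any further saddles it always turns left, or always turns right. There are at most eight guided paths from each saddle. We first show that a guided path from some saddle in $\bar{\mathcal B}$ reaches distance $R/4$ from its start.

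Choose $y\in\partial\mathcal B$ with $|y-m|>R/2$. Label the ascending trajectories from $m$ by their intersections with a small level curve around $m$. Take points $y_i\in\mathcal B$ tending to $y$, with labels converging monotonically. A subsequence of the trajectories from $m$ to $y_i$ converges to a chain of trajectories from $m$ to $y$, broken at saddles. Since they approach from one side, the chain turns the same way at each saddle.

If the chain contains no saddle, even as an endpoint, then $y$ is a maximum. The labels leading to $y$ form an open set. It is not the whole level curve, because the plane contains no sphere. Let the label tend to an endpoint of a component of this set. The limit is a chain from $m$ to $y$, again with constant turning, that does contain a saddle.

A saddle on the chain is farther than $R/4$ from one of $m$ and $y$. This gives the required guided path.

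Now take $T=R/5$ and $a=\varepsilon\sqrt{\log R}$, and fix a site $z$. Condition on $f$, and reveal all bumps meeting $B_z$. This determines the saddles in $Q_z$, whose expected number is finite by the Kac–Rice formula.

Run the exploration of A.4 along each guided path from these saddles, parametrized by height. Use $-\phi$ for ascending paths, and count only chances outside $B(z,d+5)$. An initial piece of a guided path is determined by the field near it, and $\phi$ is monotone along it. So the proof in A.4 applies, with the loss of boundedly many skeleton sites.

Together with Lemma 3, this bounds the probability that a guided path from $Q_z$ leaves $B(z,T)$ by

$$e^{-ca^2T^\alpha}+Ce^{-cT}+C\exp\big(-cTe^{-Ca^2}\big).$$

Summing over the $O(R^4)$ relevant sites gives $\mathbb P(\mathcal D>R)\le e^{-cR^\alpha\log R}$. ∎

## Appendix B. Details of the canal network

We prove that $\mathbb P(\mathcal V>v)\ge e^{-Cv}$ under (A). Three large constants are chosen in the order $K$, $b$, $W$. Put

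$$w_j=2^j,\qquad\ell_j=b^{j+3},\qquad n=\lfloor b^2/20\rfloor .$$

**Canals.** A canal of level $j\ge0$ has coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$. Its *axis* is $[0,\ell_j]\times\{0\}$, and its *trough* is $\{0\le t\le\ell_j,\ |y|\le8w_j\}$. Its potential is

$$-K^jw_j\,F_j(t)\,\chi(|y|/w_j).$$

Here $F_j\ge0$ is smooth, supported in $[-w_j,\ell_j+w_j]$, and satisfies:

- $F_j\ge1$ and $F_j'\ge1/\ell_j$ on $[0,\ell_j]$;
- $F_j'(0)\ge1/w_j$, and $F_j'=1/\ell_j$ on $[w_j,\ell_j]$;
- $|F_j^{(k)}|\le C_kw_j^{-k}$ for all $k\ge0$, with $C_k$ independent of $K$ and $b$.

The force of the canal is at most $C_*K^j$, with $C_*$ independent of $K$ and $b$. Take $K\ge\max(2,1000C_*)$ and $b\ge10^4K$.

**The tree.** All axes lie in one plane. Begin with one canal of level $J$. Give each canal of level $j\ge1$ a total of $n$ tributaries of level $j-1$. They are perpendicular to it, lie on one side of it, and are spaced $5\ell_{j-2}$ apart along its middle third. Each points towards the parent, and its axis ends at distance $3w_j$ from the parent's axis.

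The parent of the top canal is a radial well $-K^{J+1}w_{J+1}\chi(|x-x_*|/w_{J+1})$. Its centre $x_*$ lies $3w_{J+1}$ beyond the end of the top axis. We give the well level $J+1$, axis $\{x_*\}$ and trough $\bar B(x_*,8w_{J+1})$.

By induction, the supports of a level-$j$ canal and its descendants lie within $2\ell_{j-1}$ of its axis. Those of its strict descendants lie within that distance of the middle third of the axis. Three facts follow.

- Two supports meet only if they belong to a parent and one of its tributaries.
- Every support of level below $j$ is at distance at least $2w_j$ from each axis of level $j$.
- The downstream face of each canal's trough lies inside its parent's trough.

Let $h$ be the sum of all the potentials, and let $U$ be the union of all the troughs. Then $|U|\ge n^J$. Translate the network so that $0\in U$.

**The network drains to one minimum.** Suppose that for every canal, and for the well, with $j$ its level,

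$$|\nabla(\phi-h)|\le10^{-4}/\ell_j\ \text{ on the axis},\qquad\|\nabla^2(\phi-h)\|\le10^{-4}\ \text{ on the trough}.\tag{10}$$

Consider the trough of a level-$j$ canal, and write $w=w_j$, $\ell=\ell_j$. The canal's own force has inward component at least $K^j|y|/(50w)$. Its forward component is at least $K^jw/(3\ell)$, and at least $K^j/3$ on the upstream face.

The attraction towards the parent's axis has nonnegative forward and inward components. The remaining forces are:

- the force along the parent's axis, of size at most $(2K/b)K^jw/\ell$;
- the force of a tributary, of size at most $K^j/1000$, present only where $|y|\ge2w$;
- the error controlled by (10).

Their sum is at most

$$\frac{K^j}{200}\Big(\frac w\ell+\frac{|y|}w\Big).$$

So the total force has a strictly positive inward component where $|y|/w\ge w/\ell$. It has a strictly positive forward component everywhere else, and also on the upstream face. The trough therefore contains no critical point, and a trajectory can leave it only through the downstream face.

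In the trough of the well, the force points inward where $|x-x_*|\ge2w_{J+1}$, and $\phi$ is strictly convex in the remaining ball. Hence $U$ is compact, forward invariant, and contains exactly one critical point. Thus (10) implies $U\subset\mathcal B$.

**Removing high frequencies.** Under (A), the function $h$ need not lie in the Cameron–Martin space. Let $\tilde h$ be its convolution with $W^d\varrho(W\,\cdot)$.

Consider a level-$i$ potential, and a point at distance $\rho\ge0$ from its support. The function $\varrho$ decays rapidly, and its moments of positive order vanish. So, for any $N$, convolution changes the first and second derivatives of the potential at that point by at most

$$C_NK^iW^{-N}(w_i+\rho)^{-N}.$$

At most $C(1+\rho)^d$ supports of a given level come within distance $\rho$ of a point. For large $N$, the sum of $K^i(w_i+\rho)^{-N/2}$ over all the potentials is therefore bounded, uniformly in $J$.

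On an axis of level $j$ we always have $w_i+\rho\ge w_j$. Choose $N$ large, with $2^{N/2}\ge b$, and then choose $W$ large. Then $\tilde h-h$ satisfies the bounds in (10) with half the constants, for every $J$.

**The cost.** Replace $\phi$ by $\phi(W\,\cdot)$. This changes volumes by a fixed factor, and changes only the constant in Lemma 5. The spectral density is now bounded below on $|k|\le W$, so $\|\tilde h\|\le C\|h\|_2$.

Require $\phi-\tilde h$ to satisfy the bounds in (10) with half the constants. Cover the axes by unit segments and the troughs by unit cubes. The centred Hessian condition has a fixed positive probability on each cube. By (G2) and Lemma 5,

$$-\log\mathbb P(U\subset\mathcal B)\le C\sum_{j=0}^{J+1}n^{J-j}\,\ell_j\Big(K^{2j}w_j^{d+1}+\ell_j^{1/(\tau-1)}\Big).$$

Since $\tau>2$ and $n\asymp b^2$, we can choose $b$ so large that $2^{d+1}K^2b<n$ and $b^{1+1/(\tau-1)}<n$. The sum is then at most $Cn^J$. Taking the least $J$ with $n^J>v$ gives $\mathbb P(\mathcal V>v)\ge e^{-Cv}$. ∎
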